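\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathop{\rm Tr}\nolimits}
\newcommand{\id}{{\rm id}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cR}{{\cal R}}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1:}\quad}

\begin{document}
\title{Commitment capacity of a quantum channel\\
with classical communication and limited entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The commitment capacity of a classical channel is a maximum of a conditional entropy, and an iterative algorithm computes it.
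For channels with a quantum input, the capacity under interactive protocols has been known only in special cases.
We determine it for every finite-dimensional quantum channel when two-way classical communication is free and $n$ channel uses come with $nr+o(n)$ ebits, for any $r\ge0$.
The answer is a single-letter concave maximization.
For $r=0$, no entanglement at all is needed if the channel is invertible as a linear map or allows entanglement distillation.
For an invertible channel on a qudit, the capacity is then the maximum, over input states, of the smaller of the input entropy and twice the entropy exchange.
This gives the capacity of the depolarizing channel, which Winter, Nascimento, and Imai asked for, and shows that messages from the receiver can double the rate.
We also extend the iterative algorithm to the general formula.
\end{abstract}

\section{Introduction}\label{S1}
Commitment is a basic task between two parties who do not trust each other.
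Alice fixes a message, Bob learns nothing about it until she reveals it, and she cannot change it in the meantime.
Noiseless quantum communication does not suffice for this task \cite{Mayers,LC}, but a noisy channel can.
The paper \cite{WNI} showed that the optimal rate over a non-redundant classical channel is $\max_{P_X}H(X|Y)$, even when two-way noiseless classical communication is free.
The paper \cite[Section 5]{H23} computes this maximum by a generalized Arimoto--Blahut algorithm.
It also notes that the quantum converse is known only for a restricted class, and it lists the quantum extension of its method as a future direction.

In the quantum case, the first obstacle is that the function to be maximized is unknown.
For classical-quantum channels, the paper \cite{HW} obtained the maximum of the conditional von Neumann entropy for non-interactive and for invertible protocols.
For channels with a quantum input, the paper \cite[Section 6]{WNI} asked for the rate and named the depolarizing qubit channel as the first example.
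Recently, the paper \cite{Chou} determined the non-interactive capacity of a class of flagged Pauli channels with entanglement at rate $r$.
For interactive protocols, it proved the upper bound $\log d+r$, where $d$ is the input dimension, and treated the erasure channel.
It left open whether interaction can increase the capacity.

This paper determines the interactive capacity of every finite-dimensional channel $\cN$ with free classical communication and $nr+o(n)$ ebits (Theorem \ref{T1}).
For $r=0$, we remove the remaining $o(n)$ ebits for a wide class of channels (Theorem \ref{T2}), although not for all.
The class contains every channel on a qudit that is invertible as a linear map, and hence almost every channel on a qudit.
For such a channel, the capacity without any entanglement is
\begin{align}
\max_\rho\ \min\{H(\rho),\ 2H(\cN^c(\rho))\},\label{intro}
\end{align}
where $\cN^c$ is the complementary channel.
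For a weakly depolarizing channel, this is at least twice what can be achieved when Bob is silent in the commit phase.

The idea is as follows.
A committed value must be hidden from Bob, but it must be recorded in the joint system of Bob and the environment.
We make Bob measure and announce a part of his system, so that the rest is no larger than the environment.
As in dense coding, their joint system can then record two hidden bits per qubit of the environment.
The difficulty is to force dishonest parties to perform these measurements, since the channel may not allow either party to do tomography on the other.
We first remove from the channel all noise that a party could simulate alone.
For the remaining channel, we construct tests that only the prescribed operations pass exactly (Lemmas \ref{LA} and \ref{LB}).

Several ingredients are due to others.
The converse develops the purification attack of \cite{Mayers,LC} and the idea of bounding a commitment by the size of the trusted environment \cite{WTHR}.
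The reduction of the channel follows \cite{KI} on the output side and the theory of envelopes of operator systems \cite{Arveson,Hamana} on the input side.
The random measurements come from \cite{HOW}, and commitment by hashing from \cite{IMNW}.
Enforcing a measurement by spot checks is used in \cite{BF} and in certified deletion \cite{BI}.

Section \ref{S2} formulates the problem and gives the formula and the protocol.
Section \ref{S3} gives the iterative algorithm, and Section \ref{S4} evaluates the formula for typical channels.
Section \ref{S5} lists what remains open.
The longer proofs are in the appendices.

\section{General setting}\label{S2}
\subsection{Protocols and capacity}
All Hilbert spaces are finite-dimensional, logarithms have base $2$, and $h$ is the binary entropy.
We write $\cL(A)$ for the operators on $A$.
To treat classical and quantum systems together, we call any completely positive trace-preserving map
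\begin{align}
\cN:\ \cA=\bigoplus_{x}\cL(A_x)\ \longrightarrow\ \cB=\bigoplus_{y}\cL(Q_y)\label{alg}
\end{align}
a channel.
Physically, it acts on $A=\bigoplus_xA_x$, begins by measuring $x$, and has a block-diagonal output on $Q=\bigoplus_yQ_y$.
A usual quantum channel has one block on each side.

In an $(n,\ell,e,\epsilon)$ protocol, Alice and Bob start with $e$ ebits, and Alice has a message $m\in\{0,1\}^\ell$.
In the commit phase, Alice uses $\cN$ $n$ times.
Finitely many classical messages may be exchanged before and after each use.
In the reveal phase, Alice announces a message, further classical messages may be exchanged, and Bob accepts or rejects.
Local quantum operations and memories are unrestricted, and the ebits may be spent in either phase.
We impose three conditions.
\begin{description}
\item[(S1)] Correctness. If both parties are honest, Bob accepts $m$ with probability at least $1-\epsilon$, for every $m$.
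\item[(S2)] Concealing. If Alice is honest, then for any strategy of Bob, his states after the commit phase for any two messages have trace distance at most $\epsilon$.
\item[(S3)] Binding. Let Bob be honest. Take any commit strategy of Alice, any set ${\cal M}_0\subset\{0,1\}^\ell$, and any two reveal strategies. Let $p_0$ be the probability that the first makes Bob accept a message in ${\cal M}_0$, and $p_1$ the probability that the second makes him accept a message outside ${\cal M}_0$. Then $p_0+p_1\le1+\epsilon$.
\end{description}
The capacity $C_c(\cN,r)$ is the supremum of $\liminf\ell/n$ over sequences of protocols with $n\to\infty$, $\epsilon\to0$, and $\limsup e/n\le r$.
Thus $C_c(\cN,0)$ allows $o(n)$ ebits.
We write $C_c^\circ(\cN)$ for the capacity with $e=0$.

\subsection{Reduced form and capacity formula}
We call $\cN$ \emph{reduced} when the following conditions hold.
\begin{description}
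\item[(R1)] The only channel $\Gamma:\cA\to\cA$ with $\cN\circ\Gamma=\cN$ is the identity.
\item[(R2)] The only channel $\Delta:\cB\to\cB$ with $\Delta\circ\cN=\cN$ is the identity.
\end{description}
An injective $\cN$ satisfies (R1), and a surjective $\cN$ satisfies (R2).

\begin{lemma}\label{L1}
Every channel can be transformed, by processing its input and output, into a reduced channel that admits protocols with exactly the same parameters $(n,\ell,e,\epsilon)$.
\end{lemma}
\begin{proof}
Suppose that $\Gamma\ne\id$ violates (R1).
The Ces\`aro limit $\Gamma_\infty$ of its powers is an idempotent channel with a proper range, and $\cN\circ\Gamma_\infty=\cN$.
The range of a unital completely positive idempotent is unitally completely order isomorphic to a $C^*$-algebra \cite{CE}.
Applying this to the adjoint gives $\Gamma_\infty=\alpha'\circ\alpha$ with channels $\alpha:\cA\to\cA'$ and $\alpha':\cA'\to\cA$, where $\dim\cA'<\dim\cA$.
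Put $\cN':=\cN\circ\alpha'$, so that $\cN=\cN'\circ\alpha$.
Alice, honest or not, can simulate either channel by the other, and Bob sees no difference.
Hence the two channels admit the same parameters.

If (R2) fails, the same argument gives $\cN'=\beta\circ\cN$ and $\cN=\beta'\circ\cN'$ with a smaller output algebra, and Bob performs the simulations.
The dimensions decrease, so the process stops.
\end{proof}

We call the result a \emph{reduced form} of the channel.
For a channel \eqref{alg}, choose a Stinespring isometry $J_x:A_x\to Q\otimes E$ of its restriction to each $\cL(A_x)$.
A state $\rho=\bigoplus_xP(x)\rho_x$ in $\cA$ defines the state
\begin{align}
\sum_xP(x)\,|x\rangle\langle x|_X\otimes J_x\rho_xJ_x^\dagger\label{state}
\end{align}
on $XQE$.
Let $Y$ be the result of measuring the block of $Q$, and let $H(A|X):=\sum_xP(x)H(\rho_x)$.
We define
\begin{align}
\cR_r(\rho):=H(X|Y)+\min\big\{H(A|X)+r,\ H(E|X)+H(E|XY)\big\}.\label{R}
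\end{align}
Conditional entropy is concave, so $\cR_r$ is a continuous concave function of $\rho$.

\begin{theorem}\label{T1}
For every finite-dimensional channel $\cN$ and every $r\ge0$,
\begin{align}
C_c(\cN,r)=\max_\rho\cR_r(\rho),
\end{align}
where $\cR_r$ is evaluated for any reduced form of $\cN$.
\end{theorem}

\begin{theorem}\label{T2}
We have $C_c^\circ(\cN)=C_c(\cN,0)$ in each of the following cases.
\begin{description}
\item[(i)] With two-way classical communication, $\cN$ generates ebits at a positive rate with vanishing error.
\item[(ii)] A reduced form of $\cN$ is injective or has commutative $\cA$, and is also surjective or has commutative $\cB$.
\end{description}
\end{theorem}

Appendix \ref{AB} proves the converse part of Theorem \ref{T1}.
Appendix \ref{AE} proves its direct part and Theorem \ref{T2}.

\begin{remark}
The converse uses (S3) only for sets defined by one bit of the message.
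Our protocol satisfies more than (S3).
A random variable $M^*$ can be defined before Alice chooses her reveal strategy, such that Bob accepts a message other than $M^*$ with exponentially small probability.
\end{remark}

\subsection{Protocol achieving the capacity}\label{S23}
Let $\cN$ be reduced and let $\rho$ be faithful, i.e., positive definite.
The protocol repeats a \emph{block} of the following kind.

The parties hold a maximally entangled state on $R_0\otimes Q_0$.
Alice draws $x_1,\ldots,x_k$ independently from $P$.
She purifies each $\rho_{x_j}$ with a system $R_{x_j}\cong A_{x_j}$ and sends $A_{x_j}$ through $\cN$.
Her system is $R:=R_{x_1}\otimes\cdots\otimes R_{x_k}\otimes R_0$, and Bob's system is $B:=Q^{\otimes k}\otimes Q_0$.
We write $\cN_k:=\cN^{\otimes k}\otimes\id_{Q_0}$, with input algebra $\cA_k$ and output algebra $\cB_k$.

Bob measures a POVM $\{F_u\}\subset\cB_k$ and announces the outcome $U$.
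Alice measures a POVM on $R$ that depends on $x^k$.
Her result $Z\in\cZ$ includes $x^k$, and she announces only a function $S=s(Z)$.
Both measurements use the square roots of the POVM elements as Kraus operators.
Entropies involving $U$ and $B$ refer to the state after Bob's measurement.

\begin{lemma}\label{LK}
For any $r\ge0$ and $\eta\in(0,1)$, there are $k\ge1/\eta$, $\theta\in(0,\eta]$, and a block with the following properties.
\begin{description}
\item[(B0)] $\log\dim Q_0\le k(r+\eta)$ and $\theta\log|\cZ|\le\eta k$.
\item[(B1)] All POVM elements of both parties are positive definite.
\item[(B2)] For some unit vector $v\in Q_0$, every $\langle v|F_u|v\rangle$ is a scalar operator $\pi_uI$ on $Q^{\otimes k}$.
\item[(B3)] $h_0:=H(Z|SUB)\ge k(\cR_r(\rho)-\eta)$.
\item[(B4)] A measurement on $SUBX^kE^k$, called the decoder, returns $Z$ with error probability at most $\theta$.
\end{description}
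If $r=0$ and (B2) is dropped, $Q_0$ can be taken trivial.
\end{lemma}

This lemma is proved in Appendix \ref{AC}.
The decoder appears only in the analysis.

The measurements are enforced by two tests.
In \emph{Alice's test}, Bob teleports $B$ to Alice after announcing $U$.
She applies an informationally complete measurement to $x^k$, $R$, and $B$.
Its outcome, together with $U$, is denoted by $W$.
In \emph{Bob's test}, Alice teleports $R$ to Bob after announcing $Z$.
He applies an informationally complete measurement to $RB$ and obtains $W'$.
Let ${\cal J}_u$ be the completely positive map from $\cA_k$ to operators on $X^kBE^k$ that applies \eqref{state} to each input and then applies $\sqrt{F_u}$.
The next two lemmas are proved in Appendix \ref{AD}.

\begin{lemma}\label{LA}
There is a real function $f$ with the following properties.
Let Bob use any strategy in one block, where he may even prepare $R_0$ himself.
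Then $\Ex f(W)$ in Alice's test is at most the entropy of $Z$, conditioned on the messages and Bob's whole system, when the block is not tested.
For honest Bob, $\Ex f(W)\ge h_0-1$.
\end{lemma}

\begin{lemma}\label{LB}
There are real functions $f_{u,z}$ with the following properties.
In every state of the form $(\id_R\otimes{\cal J}_u)(\omega)$ with $\omega\ge0$, the mean $\Ex f_{u,z}(W')$ is at least the probability that the decoder, given $u$ and $s(z)$, does not return $z$.
In an honest block, $\Ex f_{U,Z}(W')\le2\theta$.
\end{lemma}

Algorithm \ref{AL1} combines $L$ blocks.
It uses a test probability $\delta>0$, the threshold $h_1:=(1-\delta)(h_0-1)-1$, and a fixed symbol $z_0\in\cZ$.
It also uses a coloring $\chi$ of $\cZ^L$ in which distinct strings within Hamming distance $10\theta L$ have different colors.
Greedy coloring needs at most $2^L|\cZ|^{10\theta L}$ colors, which is at most $2^{L(1+10\eta k)}$ by (B0).

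\begin{algorithm}[ht]
\caption{Commitment over a reduced channel}\label{AL1}
\begin{algorithmic}
\STATE {\bf Commit phase.}
\FOR{$i=1,\ldots,L$}
\STATE Alice sends the inputs of block $i$. Bob measures and announces $U_i$.
\STATE With probability $\delta$, Alice runs her test, announces $W_i$, and sets $Z_i:=z_0$. Otherwise she measures $Z_i$ and announces $S_i$.
\ENDFOR
\STATE Alice aborts unless $\frac{1-\delta}{\delta}\sum f(W_i)\ge Lh_1$, where the sum is over her tests.
\STATE She announces $\chi(Z^L)$, a random two-universal hash function $g:\cZ^L\to\{0,1\}^\ell$, and $m\oplus g(Z^L)$.
\STATE {\bf Reveal phase.}
\STATE Alice announces $m$ and $z^L$. Bob rejects if they disagree with her earlier messages.
\STATE Bob goes through the blocks that Alice did not test, one at a time. He runs his test on each with probability $\delta$.
\STATE Bob accepts if $\frac1\delta\sum f_{U_i,z_i}(W_i')\le3\theta L$, where the sum is over his tests.
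\STATE Either phase is aborted when it would need more than $2\delta L$ tests.
\end{algorithmic}
\end{algorithm}

\section{Iterative calculation of the capacity}\label{S3}
For $\lambda\in[0,1]$, we put
\begin{align}
\cG_\lambda(\rho):=-H(X|Y)-\lambda H(A|X)-(1-\lambda)\big(H(E|X)+H(E|XY)\big).
\end{align}
The minimax theorem gives $C_c(\cN,r)=\min_\lambda(\lambda r-\min_\rho\cG_\lambda(\rho))$.
The outer problem is a convex minimization in one variable, so we concentrate on the inner one.

For a list $K$ of systems, let $\Lambda_K$ be the channel that sends $\rho$ to the state of $K$, with $\Lambda_A=\id$.
Put $\Psi_K[\rho]:=\Lambda_K^\dagger(\log\Lambda_K(\rho))$, with the logarithm taken on the support, and
\begin{align}
\Psi:=\Psi_{XY}-\Psi_Y+\lambda(\Psi_A-\Psi_X)+(1-\lambda)(\Psi_{XE}-\Psi_X+\Psi_{XYE}-\Psi_{XY}).
\end{align}
Then $\cG_\lambda(\rho)=\Tr\rho\Psi[\rho]$, which is the form treated in \cite{RISB,H23}.
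The next theorem shows that the acceleration parameter $\gamma=2$ works for every channel.

\begin{theorem}\label{T3}
Let $\rho^{(1)}$ be maximally mixed and let $\rho^{(t+1)}\propto2^{\log\rho^{(t)}-\Psi[\rho^{(t)}]/2}$.
Then
\begin{align}
\cG_\lambda(\rho^{(t+1)})-\min_\rho\cG_\lambda(\rho)\le\frac{2\log\dim A}{t}.
\end{align}
\end{theorem}
\begin{proof}
For faithful $\sigma$, write $D_K:=D(\Lambda_K(\rho)\|\Lambda_K(\sigma))$.
Then $\Tr\rho(\Psi[\rho]-\Psi[\sigma])$ equals
\begin{align*}
(D_{XY}-D_Y)+\lambda(D_A-D_X)+(1-\lambda)\big((D_{XE}-D_X)+(D_{XYE}-D_{XY})\big).
\end{align*}
By data processing, each difference is nonnegative.
The total is at most $\lambda(D_{XY}+D_A)+(1-\lambda)(D_{XE}+D_{XYE})\le2D(\rho\|\sigma)$.

The rest is the argument of \cite{RISB,H23}.
The update gives a constant $c_t$ with
$2D(\rho\|\rho^{(t)})+\Tr\rho\Psi[\rho^{(t)}]=2D(\rho\|\rho^{(t+1)})+c_t$ for all $\rho$.
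The choices $\rho=\rho^{(t)}$ and $\rho=\rho^{(t+1)}$ give $\cG_\lambda(\rho^{(t)})\ge c_t\ge\cG_\lambda(\rho^{(t+1)})$.
A minimizer $\rho^*$ gives
$\cG_\lambda(\rho^{(t+1)})-\cG_\lambda(\rho^*)\le2D(\rho^*\|\rho^{(t)})-2D(\rho^*\|\rho^{(t+1)})$.
Summing over $t$ proves the claim.
\end{proof}

\section{Application to typical channels}\label{S4}
\subsection{Invertible channels}
If $\cN:\cL(\mathbb C^d)\to\cL(\mathbb C^d)$ is invertible as a linear map, it is reduced, and $X$ and $Y$ are trivial.
Theorems \ref{T1} and \ref{T2} then show that $C_c^\circ(\cN)$ equals \eqref{intro}.

Consider a channel that applies a random Pauli operator with distribution $q$.
The state of the environment has diagonal $q$, so its entropy is at most $H(q)$.
Equality holds at the maximally mixed input.

\begin{corollary}\label{C1}
An invertible Pauli channel satisfies
\begin{align}
C_c(\cN,r)=\min\{\log d+r,\ 2H(q)\},\qquad C_c^\circ(\cN)=\min\{\log d,\ 2H(q)\}.
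\end{align}
For the qubit depolarizing channel with $q=(1-p,\frac p3,\frac p3,\frac p3)$ and $p\ne\frac34$, we obtain
$C_c^\circ=\min\{1,\,2h(p)+2p\log3\}$.
\end{corollary}

The formula is single-letter, but the capacity is not additive for different channels.
An invertible qubit Pauli channel with $H(q)>1/2$ has $C_c^\circ=1$, and the identity on a qubit has $C_c^\circ=0$.
By \eqref{intro}, their product has $C_c^\circ=\min\{2,2H(q)\}>1$.

\begin{remark}\label{RS}
The factor $2$ requires messages from Bob.
Let a channel apply a random unitary $G$ and give Bob a classical flag $Y$ correlated with $G$.
Suppose that Bob is silent in the commit phase.
Then all inputs can be regarded as prepared before the channel acts.
In the notation of Appendix \ref{AB}, both $BE^n$ and $BG^n$ carry the same information about $M$ as these inputs together with Bob's halves of the ebits.
Hence $I(M;E^n|BT)=I(M;G^n|BT)\le nH(G|Y)$, and \eqref{conv} bounds the rate by $H(G|Y)$.
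For a Pauli channel, this bound is $H(q)$, in agreement with the non-interactive formula of \cite{Chou}.
\end{remark}

\subsection{Erasure channel}
Let $\cN(\rho)=(1-p)\rho\oplus p$ with $0<p<1$ and $d\ge2$.
This channel is injective.
If $\Delta$ fixes its outputs, then for every pure $\psi$, it sends the erasure flag into the span of $\psi$ and the flag.
So $\Delta$ fixes the flag, and hence every $\psi$.
The channel is therefore reduced.
It also generates ebits, and we obtain
\begin{align}
C_c(\cN,r)=\min\{\log d+r,\ h(p)+2p\log d\},\qquad C_c^\circ(\cN)=C_c(\cN,0).
\end{align}
The term $h(p)$ comes from the pattern of erasures.
Alice does not know this pattern, and Bob cannot substitute one of his own, because he cannot return a qudit that he did not receive.

\begin{remark}
When Bob is silent, Remark \ref{RS} gives the bound $2p\log d$.
Thus, under (S1)--(S3), interaction helps whenever $2p\log d<\log d+r$.
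The preceding study \cite{Chou} reports no gain from interaction for the erasure channel in its formulation.
We have not compared the two formulations in detail, and all our statements refer to (S1)--(S3).
\end{remark}

\subsection{Classical channels}
A classical channel is reduced by deleting redundant inputs and replacing the output by its minimal sufficient statistic.
Then $H(A|X)=H(E|XY)=0$ and $H(E|X)=H(Y|X)$, so
\begin{align}
C_c(\cN,r)=\max_{P_X}\big(H(X|Y)+\min\{r,\ H(Y|X)\}\big).
\end{align}
At $r=0$, this is the formula of \cite{WNI} that is computed in \cite{H23}.
For a binary symmetric channel with $0<p<1/2$, the capacity is $h(p)+\min\{r,h(p)\}$.
Each ebit adds one committed bit until the rate has doubled.

\section{Conclusion}\label{S5}
We have found the commitment capacity of every finite-dimensional quantum channel with two-way classical communication and $nr+o(n)$ ebits, and an iterative algorithm for its value.

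Three problems remain.
First, we have not shown $C_c^\circ(\cN)=C_c(\cN,0)$ outside the cases of Theorem \ref{T2}.
For example, these cases do not include all the classical-quantum channels of \cite{HW}.
Second, our converse assumes vanishing error, and we have no strong converse.
Third, the functions in Lemmas \ref{LA} and \ref{LB} come from a separation argument, so we have no useful bound on the number of channel uses needed to approach the capacity.

\appendix
\section{Useful lemmas}\label{AA}
\begin{lemma}\label{LR}
Let $\cN$ be reduced.
\begin{description}
\item[(a)] $\cN$ sends faithful states to faithful states.
\item[(b)] Let $\varphi$ be a pure state of full Schmidt rank on $R\otimes A_x$, where $R\cong A_x$. If $\omega\ge0$ in $\cL(R)\otimes\cA$ satisfies $(\id\otimes\cN)(\omega)=(\id\otimes\cN)(\varphi)$, then $\omega=\varphi$.
\item[(c)] The tensor product of two reduced channels is reduced.
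\end{description}
\end{lemma}
\begin{proof}
(a) Let $\Pi$ be the support projection of $\cN(\rho)$ for a faithful $\rho$.
The channel $\mu\mapsto\Pi\mu\Pi+\Tr[(I-\Pi)\mu]\,\cN(\rho)$ fixes all outputs.
By (R2), $\Pi=I$.

(b) We can write $\omega=(\id\otimes\Gamma)(\varphi)$ with a completely positive $\Gamma:\cL(A_x)\to\cA$.
Then $\cN\circ\Gamma=\cN$ on $\cL(A_x)$, so $\Gamma$ preserves the trace.
Extend $\Gamma$ by the identity on the other blocks and apply (R1).

(c) Let $\Gamma$ be a channel with $(\cN_1\otimes\cN_2)\circ\Gamma=\cN_1\otimes\cN_2$.
Let $\varphi_j$ be a maximally entangled state of a reference and an input block of $\cN_j$.
By (b), the two marginals of $(\id\otimes\Gamma)(\varphi_1\otimes\varphi_2)$ are $\varphi_1$ and $\varphi_2$.
They are pure, so the state is their product.
Thus $\Gamma$ is the identity on every block.

Next, let a channel $\Delta$ fix all outputs of $\cN_1\otimes\cN_2$, and let $\sigma_2$ be a faithful output of $\cN_2$.
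By (R2), the channel $\mu\mapsto\Tr_2\Delta(\mu\otimes\sigma_2)$ is the identity.
Now take $\varphi_1,\varphi_2$ on output blocks.
Every state is dominated by a multiple of $\sigma_2$.
Hence the first marginal of $(\id\otimes\Delta)(\varphi_1\otimes\varphi_2)$ is dominated by a multiple of $\varphi_1$, and so equals $\varphi_1$.
By symmetry the second is $\varphi_2$, and $\Delta=\id$ follows as before.
\end{proof}

\begin{lemma}\label{LS}
Let $K$ be a compact convex set, $\omega\mapsto P_\omega$ a continuous affine map from $K$ to distributions on a finite set, and $\phi$ a continuous convex function on $K$.
Suppose that $P_\omega=P_{\omega_0}$ implies $\phi(\omega)=\phi(\omega_0)$.
Then for each $\xi>0$ there is a function $f$ with $P_\omega[f]\le\phi(\omega)$ on $K$ and $P_{\omega_0}[f]\ge\phi(\omega_0)-\xi$.
Here $P[f]$ is the expectation of $f$.
\end{lemma}
\begin{proof}
The closed convex set $\{(P_\omega,t):\omega\in K,\ t\ge\phi(\omega)\}$ contains $(P_{\omega_0},\phi(\omega_0))$ but not $(P_{\omega_0},\phi(\omega_0)-\xi)$.
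A hyperplane that strictly separates the latter point from the set is therefore the graph of an affine function.
An affine function of a distribution is an expectation.
\end{proof}

We use the generalized entropy accumulation theorem with testing \cite[Section 4]{GEAT} in the case without a hidden memory register.
Its non-signalling condition is then automatic.

\begin{proposition}[\cite{GEAT}]\label{PE}
Apply in order channels from $K_{i-1}$ to $Z_iK_i$, $i=1,\ldots,L$.
Here $Z_i\in\cZ$ is classical, and $K_i$ contains classical variables $W_1,\ldots,W_i$ with a fixed finite range that are never changed later.
Suppose that a function $\tilde f$ satisfies $H(Z_i|K_i\tilde K)\ge\Ex\tilde f(W_i)$ for every $i$ and every input state on $K_{i-1}$ and a reference $\tilde K$.
Let $\Omega$ be an event determined by $W^L$, of probability at least $\xi\in(0,1)$, on which $\sum_i\tilde f(W_i)\ge Lh_1$.
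Then, conditioned on $\Omega$,
\begin{align}
H_{\min}^\xi(Z^L|K_L)\ge Lh_1-O(\sqrt L),
\end{align}
where the constant depends only on $\xi$, $\tilde f$, and $|\cZ|$.
\end{proposition}

We also use the continuity bound \cite{Winter}: for two states within trace distance $\epsilon$, the values of $H(K|K')$ differ by at most $2\epsilon\log\dim K+2$.

\section{Converse part of Theorem \ref{T1}}\label{AB}
We prove the bound for any channel \eqref{alg}.
By Lemma \ref{L1}, it can then be applied to a reduced form.
Take an $(n,\ell,e,\epsilon)$ protocol with $\epsilon\le1/8$.

\step1 We purify the commit phase.
Each party replaces every local operation by an isometry and keeps all its outputs.
Each classical message is copied to both parties and to a register $T$.
Alice uses her message register only as a control.
Before each channel use she copies the block index $x$, and after it Bob copies the block index $y$.
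These copies are not touched again.
They do not affect the protocol, because the channel already destroys the coherence between blocks.
Each use is dilated by $\sum_x|x\rangle_X\otimes J_x$.

Let $B$ be the whole system of the purified Bob.
The complement of Alice's system is $BTX^nE^n$, and $T$ and $X^n$ are classical in its state.
Let the message $M=(M_1,\ldots,M_\ell)$ be uniform.

\step2 We turn (S1)--(S3) into an entropy inequality.
The purified Bob is an allowed strategy in (S2), so $H(M|BT)\ge(1-2\epsilon)\ell-2$.

Fix $j$.
For $b=0,1$, let $\psi_b$ be the global pure state obtained from the uniform superposition of the messages with $m_j=b$.
Let $F=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$ be the fidelity of their marginals $\sigma_0,\sigma_1$ on $BTX^nE^n$.
Let Alice commit with $\psi_0$.
By revealing honestly, she opens a message with $m_j=0$ with probability at least $1-\epsilon$.
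By Uhlmann's theorem, she can instead apply a unitary that produces overlap $F$ with $\psi_1$.
She then opens a message with $m_j=1$ with probability at least $1-\epsilon-\sqrt{1-F^2}$.

Condition (S3) gives $\sqrt{1-F^2}\ge1-3\epsilon$, and hence $F\le\sqrt{6\epsilon}$.
So $M_j$ can be guessed from $BTX^nE^n$ with error at most $F/2\le\sqrt{2\epsilon}$.
Fano's inequality and strong subadditivity give $H(M|BTX^nE^n)\le\ell h(\sqrt{2\epsilon})$.
Therefore
\begin{align}
\big(1-2\epsilon-h(\sqrt{2\epsilon})\big)\ell-2\le I(M;X^n|BT)+I(M;E^n|BTX^n).\label{conv}
\end{align}

\step3 We bound the two terms.
Since $Y^n$ can be read from $B$, the first is at most $H(X^n|Y^n)\le\sum_iH(X_i|Y_i)$.
For the second, data processing and the Araki--Lieb inequality give
\begin{align}
H(E^n|BTX^n)-H(E^n|MBTX^n)&\le H(E^n|X^nY^n)+H(E^n|X^n)\nonumber\\
&\le\sum_i\big(H(E_i|X_iY_i)+H(E_i|X_i)\big).\label{b1}
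\end{align}

Since $M$ is classical, the second term is also at most $I(M;BE^n|TX^n)\le H(BE^n|TX^n)$.
To bound this entropy, put the message in uniform superposition, which does not change it.
Given the messages and the indices $x$ so far, the state is pure.
The entropy is therefore the average entanglement between Alice and the rest.
It starts at $e$, and local operations and classical messages do not increase it.
By subadditivity, the $i$th channel use increases it by at most $H(A_i|X_i)$.
Thus
\begin{align}
I(M;E^n|BTX^n)\le e+\sum_iH(A_i|X_i).\label{b2}
\end{align}
Let $\bar\rho$ be the average of the $n$ input states.
By \eqref{b1}, \eqref{b2}, and concavity, the right side of \eqref{conv} is at most $n\cR_{e/n}(\bar\rho)$.
Letting $n\to\infty$ proves the converse. \qed

\section{Proof of Lemma \ref{LK}}\label{AC}
We abbreviate the single-letter quantities as
\begin{align*}
a&:=H(A|X)+r,& c&:=H(Y|X),& q&:=H(Q|XY)+r,\\
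w&:=H(E|XY),& b&:=\min\{q,w\}.
\end{align*}
Given $x$, the joint state of the reference and $Q$ is block diagonal in $y$ and is purified by $E$.
Hence $H(E|X)=c+w$.
Measuring $y$ does not decrease the entropy of $QE$, so subadditivity gives $a\le c+q+w$.
It follows that
\begin{align}
\cR_r(\rho)=H(X|Y)+\min\{a,\ b+c+w\}.\label{Rb}
\end{align}

\step1 We collect three facts about random measurements.
Let $\Pi$ be a projection of rank $\beta$ on $\mathbb C^D$.
Let $G$ be a random unitary whose distribution has finite support and the same second moments as the Haar measure.
Such a distribution exists by Carath\'eodory's theorem.
Put $K:=\sqrt{D/\beta}\,G^\dagger\Pi G$.
Since $\Ex K^2=I$, these operators define a measurement with outcome $G$, which we call the random measurement of rank $\beta$.

Let $\mathbb F$ be the swap operator.
For $D>1$, unitary invariance and the traces against $I$ and $\mathbb F$ give
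\begin{align*}
\Ex(K^2\otimes K^2)\mathbb F=\frac{D(\beta D-1)}{\beta(D^2-1)}\,\mathbb F+\frac{D(D-\beta)}{\beta(D^2-1)}\,I.
\end{align*}
Hence, for $\sigma\ge0$ on $\mathbb C^D\otimes H'$,
\begin{align}
\Ex\Tr(K\sigma K)^2\le\Tr\sigma^2+\beta^{-1}\Tr\sigma_{H'}^2.\label{mom}
\end{align}
This is trivially true also for $D=1$.

For a state $\sigma$ on $\mathbb C^D$, \eqref{mom} gives $\Ex(\Tr K^2\sigma)^2\le2$ when $\beta=1$.
Convexity extends this bound to every $\beta$.
So the outcome distribution has relative entropy at most $1$ from the prior distribution of $G$.
Consequently, the outcome carries at most one bit about any classical variable on which $\sigma$ depends.

Finally, let $p$ be a distribution and let $\sum_jp_j|j\rangle\langle j|\otimes\sigma_j$ be a state.
Its conditional entropy given $j$ is
\begin{align}
-\sum_jp_j\Tr\sigma_j\log\sigma_j+\sum_jp_j(\Tr\sigma_j)\log\Tr\sigma_j\ \ge\ -\log\sum_jp_j\Tr\sigma_j^2,\label{jen}
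\end{align}
by Jensen's inequality for each sum.

\step2 We define a first block and express the information that it hides.
Let $k$ be a power of two and $\dim Q_0=2^{\lceil kr\rceil}$.
In Steps 2--5, the symbols $X,Y,E,x,y$ refer to all $k$ uses, and $h_{X|Y}$ is the single-letter value of $H(X|Y)$.

Let $D_y$ be the dimension of the block $y$ of $B$.
On this block, take the operator $K_y$ of the random measurement of rank $\beta_y:=\min\{D_y,\lceil2^{kb}\rceil\}$, independently for different $y$.
The outcome $u$ is the list of all the unitaries, $\pi_u$ is its prior probability, and $F_u:=\pi_u\bigoplus_yK_y^2$.
Alice applies the random measurement of rank one to $R$, and $Z$ consists of $X$ and its outcome.

Given $Z$ and $U$, the state of $BE$ is pure.
Given $X$ and $U$, the state of $RBE$ before Alice's measurement is pure.
When $E$ is traced out, $B$ is block diagonal in $Y$.
Therefore
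\begin{align}
I(Z;XE|UB)&=H(X|UB)+H(BE|XU)-H(B|XU)+H(B|ZU)\nonumber\\
&=H(X|YU)+H(R|XU)-I(Z;Y|XU)+H(B|ZYU)-H(B|YU).\label{id}
\end{align}
Step 1 gives $H(X|YU)\ge kh_{X|Y}-1$ and $I(Z;Y|XU)\le I(Z;YU|X)\le1$.
Also, $H(B|YU)\le kb+1$.

\step3 We estimate the two remaining terms of \eqref{id}.
Given $x$, the state before the measurements is $\sum_y\sqrt{P(y|x)}\,|\varphi_{xy}\rangle$ with unit vectors $\varphi_{xy}$.
Discard the atypical pairs $(x,y)$.
Apply the typical projection on $R$ given $x$, and the typical projections on $B$ and on $E$ given $(x,y)$.
By the law of large numbers, this changes the state by $o(1)$ in trace norm, and hence changes the two entropies by $o(k)$.

A projection on one system can only decrease the marginal on another.
Thus, for the retained pairs and the projected vectors, up to factors $2^{o(k)}$,
\begin{gather*}
\Big\|\sum_yP(y|x)\varphi_{xy}^R\Big\|\le2^{-ka},\qquad\|\varphi_{xy}^B\|\le2^{-kq},\qquad\|\varphi_{xy}^E\|\le2^{-kw},\\
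P(y|x)\le2^{-kc},\qquad\beta_y^{-1}\le2^{-kb}.
\end{gather*}
The last bound holds because a typical pair has $\log D_y\ge kq-o(k)$.

After Bob's measurement, the operator on $R$ relative to the weight $P(x)\pi_u$ is
$\sigma=\sum_yP(y|x)(K_y\varphi_{xy}K_y)^R$.
Expand $\Ex\Tr\sigma^2$.
The terms with different $y$ factor by independence.
For the other terms, we use \eqref{mom} on $BE$ and the equality of the spectra on $R$ and $BE$.
This gives
\begin{align*}
\Ex\Tr\sigma^2&\le\Tr\Big(\sum_yP(y|x)\varphi_{xy}^R\Big)^2+\sum_yP(y|x)^2\beta_y^{-1}\Tr(\varphi_{xy}^E)^2\\
&\le2^{o(k)}\big(2^{-ka}+2^{-k(b+c+w)}\big).
\end{align*}
By \eqref{jen}, $H(R|XU)\ge k\min\{a,b+c+w\}-o(k)$.

Now fix $(x,y)$, and let $\tau$ be the operator on $B$ after Alice's measurement, relative to the prior weight of her outcome.
By \eqref{mom} with $\beta=1$, we have
$\Ex\Tr\tau^2\le\Tr(\varphi_{xy}^E)^2+\Tr(\varphi_{xy}^B)^2$ and $\Ex(\Tr\tau)^2\le2$.
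Applying \eqref{mom} once more gives
\begin{align*}
\Ex\Tr(K_y\tau K_y)^2\le2^{o(k)}\big(2^{-kw}+2^{-kq}+2^{-kb}\big).
\end{align*}
By \eqref{jen}, $H(B|ZYU)\ge kb-o(k)$.
Together with \eqref{Rb} and \eqref{id}, these bounds yield
\begin{align}
I(Z;XE|UB)\ge k\cR_r(\rho)-o(k).\label{cmi}
\end{align}

\step4 We arrange (B1) and (B2).
Replace $F_u$ by $(1-\xi)F_u+\xi\pi_uI$, and modify Alice's POVMs in the same way.
For small $\xi>0$, depending on $k$, \eqref{cmi} is preserved by continuity.
This gives (B1).

Next, add a maximally entangled pair of Schmidt rank $k$ to $R_0Q_0$.
Alice's POVM acts trivially on her new half.
Bob replaces $F_u$ by
\begin{align}
\pi_uI\otimes|0\rangle\langle0|+F_u\otimes(I-|0\rangle\langle0|).
\end{align}
This gives (B2) and preserves (B1).
Once $R$ is traced out, Bob's new half is a uniform classical variable.
The left side of \eqref{cmi} is therefore at least $1-1/k$ times its previous value.
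The cost is $\log k$ ebits.
If (B2) is not required, we omit this pair.

\step5 We add the function $s$.
Fix a large $k$ and join $l$ copies of the block, which preserves (B1) and (B2).
We use classical compression with quantum side information \cite{DW}.
It gives a function $s$ of $Z^l$, with at most $l(H(Z|UBXE)+1)$ output bits, from which $Z^l$ is decoded with the help of $(UBXE)^l$.
The error is at most some $\theta_l>0$ with $\theta_l\to0$.
Then
\begin{align*}
H(Z^l|SU^lB^l)\ge l\big(I(Z;XE|UB)-1\big).
\end{align*}
Since $\log|\cZ^l|$ is linear in $l$, the joined block satisfies (B0)--(B4) for large $l$. \qed

\section{Proofs of Lemmas \ref{LA} and \ref{LB}}\label{AD}
\begin{proof}[Proof of Lemma \ref{LA}]
\step1 We describe Bob's strategies.
Any state that he prepares on $R_0$ and his memory arises from the maximally entangled state by a completely positive map on $Q_0$.
Compose this map with his instrument and with his reply to the test.
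We may assume that Alice first measures the block of the returned system.
We obtain completely positive maps $\Theta_u:\cB_k\to\cB_k$ with
\begin{align}
\sum_u\Theta_u^\dagger(I)=I\otimes G,\qquad G\ge0\text{ on }Q_0,\qquad\Tr G=\dim Q_0.\label{norm}
\end{align}
The families $\Theta=(\Theta_u)$ satisfying \eqref{norm} form a compact convex set, and the distribution of $W$ is affine in $\Theta$.

Let $\phi(\Theta)$ be the value of $H(Z|SUB)$ when Bob's Kraus operators are $\Theta_u^\dagger(I)^{1/2}$.
It is continuous, and it equals $h_0$ for honest Bob.
Any completely positive map whose adjoint sends $I$ to $F$ is a channel applied after $\sqrt F\cdot\sqrt F$.
Hence $\phi(\Theta)$ is a lower bound on the conditional entropy in the lemma.
The same fact shows that $\phi$ is convex: the state defining $\phi$ for a mixture of two families can be processed into the flagged mixture of their two states.
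By Lemma \ref{LS}, it suffices to show that the honest distribution of $W$ forces $\Theta$ to be honest.

\step2 Assume that $W$ has the honest distribution.
Since $\rho$ is faithful, this means that $\Theta_u\circ\cN_k=\sqrt{F_u}\,\cN_k(\cdot)\sqrt{F_u}$.
By (B1), we can define the completely positive maps
\begin{align*}
\Phi_u:=F_u^{-1/2}\,\Theta_u(\cdot)\,F_u^{-1/2}.
\end{align*}
They fix every output of $\cN_k$, but we do not yet know that they preserve the trace.

Let $\sigma$ be a faithful output of $\cN^{\otimes k}$, which exists by Lemma \ref{LR}.
The map $\Phi_u$ fixes $\sigma\otimes|\psi\rangle\langle\psi|$ for every $\psi\in Q_0$.
Its Kraus operators therefore leave every subspace $Q^{\otimes k}\otimes\psi$ invariant, so they act trivially on $Q_0$.
Thus $\Phi_u=\Phi_u'\otimes\id$, where $\Phi_u'$ fixes every output of $\cN^{\otimes k}$.

\step3 We use (B2).
Evaluating \eqref{norm} on $\mu\otimes|v\rangle\langle v|$ gives
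\begin{align*}
\sum_u\pi_u\Tr\Phi_u'(\mu)=\langle v|G|v\rangle\Tr\mu.
\end{align*}
The choice $\mu=\sigma$ shows that $\langle v|G|v\rangle=1$.
So $\sum_u\pi_u\Phi_u'$ is a channel that fixes all outputs of $\cN^{\otimes k}$.
By Lemma \ref{LR}(c), it is the identity.
On each block, the Choi operator of the identity has rank one, and every $\pi_u$ is positive.
Hence each $\Phi_u'$ acts on each block as a multiple of the identity.
The multiples equal $1$ because $\Phi_u'(\sigma)=\sigma$.
Therefore $\Theta_u=\sqrt{F_u}\cdot\sqrt{F_u}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LB}]
Fix $(u,z)$.
Since $F_u>0$, the operators $\omega\ge0$ for which $(\id\otimes{\cal J}_u)(\omega)$ has trace one form a compact convex set.
The distribution of $W'$ and the error probability ${\rm err}(\omega)$ of the decoder are affine in $\omega$.

Let $\omega_0$ describe the honest block conditioned on $(u,z)$.
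By (B1), it is proportional to a pure state of full Schmidt rank on $R$ and one block of $\cA_k$.
Suppose that $\omega$ gives the same distribution of $W'$.
Cancelling $\sqrt{F_u}$ gives $(\id\otimes\cN_k)(\omega)=(\id\otimes\cN_k)(\omega_0)$.
Lemma \ref{LR}(b) and (c) give $\omega=\omega_0$.

Apply Lemma \ref{LS} with $\phi=-{\rm err}$ and $\xi=\theta$, and let $f_{u,z}$ be the negative of the resulting function.
Its mean is at least ${\rm err}(\omega)$ for every $\omega$, and at most ${\rm err}(\omega_0)+\theta$ for $\omega_0$.
Averaging over the honest $(U,Z)$ and using (B4) gives the bound $2\theta$.
\end{proof}

\section{Direct part of Theorem \ref{T1} and proof of Theorem \ref{T2}}\label{AE}
By Lemma \ref{L1} and continuity, we may assume that $\cN$ is reduced, $\rho$ is faithful, and $\cR_r(\rho)>0$.
Fix a small $\eta$ and a block from Lemma \ref{LK}.

\step1 We choose the parameters and check (S1).
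Let $\kappa$ ebits suffice to teleport either $B$ or $R$.
Choose $\delta>0$ with $\delta\le\theta/2$ and $\delta\kappa\le1$.
Algorithm \ref{AL1} uses the channel $n=kL$ times and needs at most $n(r+\eta)+4L\le n(r+5\eta)$ ebits.
We set
\begin{align*}
\ell:=\lfloor L(h_1-2-10\eta k)\rfloor.
\end{align*}
By (B3), $\ell/n\ge\cR_r(\rho)-O(\eta)$.
All block parameters stay fixed while $L\to\infty$.

For honest parties, the blocks are independent.
Alice's score has mean at least $h_1+1$ per block, and Bob's has mean at most $2\theta$ per block.
The law of large numbers gives (S1) with vanishing error.

\step2 We give the dishonest party more power.
That party initially holds both halves of all ebits, and hands over the honest party's share of $R_0Q_0$ at the start of each block.
Teleportation is replaced by direct transmission.
Any original strategy can be simulated in this way, because the dishonest party can perform the honest party's side of each teleportation.

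\step3 We check (S2).
Let $K_i$ be Bob's system together with the transcript after block $i$.
In an untested block, put $W_i:=\perp$.
Define $\tilde f(\perp):=0$ and $\tilde f:=\frac{1-\delta}{\delta}f$ otherwise.
Alice decides whether to test only after $U_i$ is announced.
Lemma \ref{LA} therefore gives $H(Z_i|K_i\tilde K)\ge\Ex\tilde f(W_i)$, where the reference $\tilde K$ is counted as a part of Bob's system.

We may postpone any abort to the end of the $L$ blocks, which only helps Bob.
Let $\Omega$ be the event that Alice does not abort, and fix $\xi>0$.
Outside $\Omega$, she sends nothing that depends on $m$.
If $\Pr(\Omega)<\xi$, Bob's states for two messages are thus within distance $\xi$.

Otherwise Proposition \ref{PE} applies.
Announcing the color lowers the smooth min-entropy by at most $L(1+10\eta k)$, which leaves at least $\ell+L-O(\sqrt L)$.
By the leftover hash lemma \cite{TSSR}, hashing to $\ell$ bits gives distance at most $2\xi+2^{-(H_{\min}^\xi-\ell)/2}$ from a uniform string independent of $g$ and the side information.
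So Bob's states for two messages are within distance $4\xi+o(1)$, uniformly over his strategies.
Since $\xi$ is arbitrary, (S2) holds with vanishing error.

\step4 We define $M^*$.
Let Bob choose secretly, at the end of the commit phase, which blocks he will test.
If neither party tests block $i$, its systems $BX^kE^k$ are never used again.
We can therefore apply the decoder to them without affecting the protocol.
Call the result $z_i^*$, and put $z_i^*:=z_0$ in the other blocks.

At most one string $z^L$ has the announced color and lies within distance $5\theta L$ of $(z_i^*)_i$.
Let $M^*$ be the message determined by that string, or the zero message if there is none.
The distribution of $M^*$ does not depend on Alice's reveal strategy.

\step5 We check (S3).
Suppose that Alice announces a string $z^L$ that agrees with her earlier messages.
For the analysis, postpone Bob's choice for block $i$, and the decoding of that block, until he reaches it in the reveal phase.
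This does not change the joint distribution.

Take a block $i$ that Alice did not test, and condition on all earlier classical results.
Consider its systems $BX^kE^k$ together with the system $R$ that Alice would send if tested.
Since ${\cal J}_{U_i}$ acted, all operations have been on systems other than these $BX^kE^k$.
The joint state is therefore $(\id\otimes{\cal J}_{U_i})(\omega)$ for some $\omega\ge0$.
By Lemma \ref{LB}, the bounded variable
\begin{align*}
{\bf 1}[\text{$i$ is not tested and }z_i^*\ne z_i]-\frac{1-\delta}{\delta}\,{\bf 1}[\text{$i$ is tested}]\,f_{U_i,z_i}(W_i')
\end{align*}
has nonpositive conditional mean.
By Azuma's inequality, the sum of these variables is at most $\theta L$ except with probability $2^{-c_0L}$.
The constant $c_0>0$ does not depend on Alice's strategy.

If this bound holds and Bob accepts, at most $4\theta L$ untested blocks have $z_i^*\ne z_i$.
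Bob tests at most $2\delta L\le\theta L$ blocks.
So $z^L$ lies within distance $5\theta L$ of $(z_i^*)_i$, and the accepted message is $M^*$.
Hence
\begin{align*}
p_0+p_1\le\Pr(M^*\in{\cal M}_0)+\Pr(M^*\notin{\cal M}_0)+2\cdot2^{-c_0L}=1+2\cdot2^{-c_0L}.
\end{align*}
Letting $\eta$ tend to zero slowly with $n$ proves $C_c(\cN,r)\ge\cR_r(\rho)$.
This completes the proof of Theorem \ref{T1}.

\step6 We prove Theorem \ref{T2}, so $r=0$.
In case (i), the parties first generate the required $5\eta n$ ebits with $O(\eta)n$ additional channel uses.
Correctness is preserved.
Security is also preserved, because the dishonest party of Step 2 can simulate the whole generation procedure.

In case (ii), we drop (B2), take $Q_0$ trivial, and remove the teleportations from both tests.
Consider Alice's test first.
If $\cN$ is surjective, her measurement of $x^k$ and $R$ alone determines $\Tr[\Theta_u^\dagger(I)\cN^{\otimes k}(\tau)]$ for all $\tau$.
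It thus determines $\Theta_u^\dagger(I)$ and $\phi(\Theta)$.
If $\cB$ is commutative, $B$ is classical and $U$ is generated from it, so $\phi$ is constant.
In either case Lemma \ref{LS} gives Lemma \ref{LA}.

Now consider Bob's test.
If $\cN$ is injective, his measurement of $B$ alone determines the marginal of $\omega$ on $\cA_k$, and hence ${\rm err}(\omega)$.
Lemma \ref{LS} then gives Lemma \ref{LB}.
If $\cA$ is commutative, $R$ is one-dimensional and there is nothing to teleport.
Steps 1--5 now apply with $e=0$. \qed

\end{document}
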